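# Bosonic unitaries that create no genuine non-Gaussian entanglement from coherent light

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-entanglable unitary sends every coherent state to a state that some Gaussian unitary can disentangle. We ask which other unitaries do this, when the disentangler may depend on the probe. There is exactly one further ingredient: an arbitrary phase function of the total photon number of a block of modes. Every unitary outside the resulting class creates genuine non-Gaussian entanglement from almost every coherent state. The classification is unconditional for two modes. For any number of modes, it holds whenever the output energy grows subquadratically in the input energy. The additional gates cannot be factorized by any Gaussian layers, although each of their coherent-state outputs has at most one non-Gaussian mode. Learning the enlarged class on $m$ modes requires $\Omega((E+1/2)^{m/2})$ queries at energy $E$ per mode, even with arbitrary probes.

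&nbsp;

A pure bosonic state is *Gaussian-entanglable* if it is a Gaussian unitary applied to a product of single-mode states. Otherwise it has *genuine non-Gaussian entanglement* [2]. Gaussian-entanglable states admit efficient tomography [2], as do states with few non-Gaussian modes [3,4]. Recent work certifies and quantifies the entanglement of states outside this class [5,6], extending earlier work on entanglement that survives passive optics [7].

Zhao and Zhuang [1] carried this structure from states to processes. They defined Gaussian-entanglable unitaries by a three-layer circuit, and based a learning protocol on the fact that these circuits have Gaussian-entanglable outputs on coherent probes. They also proved two converse statements. Gaussian outputs on a positive-measure set of probes force a Gaussian unitary, and a fixed coherent output block forces a block factorization. Related results determine which product inputs a passive network leaves unentangled [1,8], and which qudit gates preserve all product states [9]. In these factorization results, the subsystems are specified in advance.

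Here we treat the converse in which the subsystems may change with the probe. The expected answer is false, and we find all the exceptions under a mild energy condition. The main tool is a sharp limit on how fast the linear constraints obeyed by an output can vary with the probe.

## I. Results

Let $\mathcal F_m$ be the $m$-mode Fock space, $\hat N$ the total photon number, and $|\alpha\rangle=D(\alpha)|0\rangle$ a coherent state. The letter $G$ denotes a Gaussian unitary, possibly with a displacement, and $U_O$ a passive one. The Gaussian-entanglable unitaries of Ref. [1] are those of the form $G(\bigotimes_jW_j)U_O$ with single-mode $W_j$. Our question is:

> If a unitary maps coherent states to Gaussian-entanglable states, must it be a Gaussian-entanglable unitary?

### A. Radial gates

For any $\theta:\mathbb N\to\mathbb R$, call $e^{i\theta(\hat N)}$ a *radial gate*. The isotropic Kerr gate $e^{i\chi\hat N^2}$ is an example. Radial gates commute with passive optics. If the passive unitary $U_\alpha$ prepares $|\alpha\rangle$ from a single-mode coherent state $|r\rangle$ with $r=|\alpha|$, then
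$$
e^{i\theta(\hat N)}|\alpha\rangle=U_\alpha\big(e^{i\theta(a_1^\dagger a_1)}|r\rangle\otimes|0\rangle^{\otimes(m-1)}\big).\tag{1}
$$
Each output has at most one non-Gaussian mode, but that mode follows the probe. The gate itself does not factorize.

**Proposition 1 (Irreducibility).** *Let $m\ge2$, and suppose $\theta$ is not affine modulo $2\pi$. Then $e^{i\theta(\hat N)}\ne G(W_1\otimes W_2)G'$ for all Gaussian $G,G'$, all nontrivial bipartitions, and all unitaries $W_1,W_2$.*

Such a gate is therefore not Gaussian-entanglable. Nor does it have the compressed $t$-doped form of Ref. [1] with a block of fewer than $m$ modes.

### B. Classification

Radial gates account for every failure of the converse.

**Theorem 2 (Unitaries with Gaussian-entanglable outputs).** *Let $W$ be an $m$-mode unitary. If $m\ge3$, assume*
$$
\langle\alpha|W^\dagger\hat NW|\alpha\rangle=o(|\alpha|^4)\qquad(|\alpha|\to\infty).\tag{2}
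$$
*Then the following are equivalent.*

1. *$W|\alpha\rangle$ is Gaussian-entanglable for a set of $\alpha$ of positive Lebesgue measure.*
2. *$W|\alpha\rangle$ is Gaussian-entanglable for every $\alpha$.*
3. *For some partition of the modes into blocks,*
$$
W=G\Big(\bigotimes_bW_b\Big)U_O\,D(\gamma),\tag{3}
$$
*where each $W_b$ is a single-mode unitary or a radial gate on its block.*

Condition (2) holds for every finite circuit of Gaussian and photon-number-conserving gates, since such circuits satisfy $W^\dagger\hat NW\le C(\hat N+1)$. Unless such a circuit has the form (3), a probe drawn from any absolutely continuous distribution produces genuine non-Gaussian entanglement with probability one.

The proof has three steps, stated precisely in Methods.

1. *Limiting the motion.* Coherent-state overlaps restrict how the Gaussian modes of the output vary (Theorem 4).
2. *Separating the modes.* Different non-Gaussian modes move inside fixed, independent blocks (Proposition 5).
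3. *Identifying a moving block.* Its non-Gaussian mode depends linearly on the probe, which forces a radial gate (Proposition 6).

### C. Learning complexity

Without radial blocks, Eq. (3) is the class for which Ref. [1] gives a polynomial-query protocol, under its energy assumptions. One radial block destroys efficient learnability. Consider
$$
R_\gamma=I-2|\gamma\rangle\langle\gamma|=D(\gamma)\,(I-2|0\rangle\langle0|)\,D(\gamma)^\dagger .
$$
It has the form (3). As in Ref. [1], we measure error by the diamond norm $\|\cdot\|_\diamond^{mE}$ over inputs with $\langle\hat N+m/2\rangle\le mE$.

**Theorem 3 (Exponential query complexity).** *Let $\bar n=E-\frac12\ge1/m$. Suppose a protocol learns every member of $\{I\}\cup\{R_\gamma:|\gamma|^2\le m\bar n\}$ to error less than $1$, with probability at least $2/3$. Then it makes at least*
$$
\tfrac1{12}\big(E+\tfrac12\big)^{m/2}
$$
*queries. This holds for adaptive protocols with ancillas, inverse queries and unlimited probe energy.*

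## II. Discussion

Theorem 2 extends the activation theorem of Ref. [1] from non-Gaussianity to genuine non-Gaussian entanglement. With Theorem 3, it also limits the reduction from process learning to state learning. That reduction needs simple outputs, but having at most one non-Gaussian mode in every output is not enough. A disentangler common to all probes is a real additional promise, and radial blocks are the only way for it to fail.

Condition (2) is used once, to exclude a tensor factor that encodes two or more input modes in a single output mode. We do not know whether it can be removed for $m\ge3$. Circuits with cubic phase gates can violate it, and for them the conclusion holds provided no such factor occurs.

The classification is exact, and we prove no finite-error version. It also concerns single-mode factors only. Two-mode factors admit further examples, such as $\Pi\otimes I+(I-\Pi)\otimes U_O$ with $\Pi$ a single-mode projector.

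## Methods

**Preliminary**

We identify vectors with their Bargmann functions, so that $a_j=\partial/\partial z_j$, $a_j^\dagger=z_j$ and $|\psi(z)|\le\|\psi\|e^{|z|^2/2}$. Polynomials in $a,a^\dagger$ act on tempered distributions, so no moment assumptions are needed. The product $z\cdot w=\sum z_jw_j$ is bilinear, and $C$ denotes constants that may change.

We must allow unitaries $V:\mathcal F_n\to\mathcal F_m$ with $n\neq m$. Put $\Psi(\alpha)=Ve^{\alpha\cdot a^\dagger}|0\rangle$, and let $F(z,\alpha)$ be its Bargmann function. Both are entire, and
$$
\langle\Psi(\beta),\Psi(\alpha)\rangle=e^{\bar\beta\cdot\alpha},\qquad |F(z,\alpha)|\le e^{(|z|^2+|\alpha|^2)/2}.\tag{4}
$$
The vectors $\Psi(\alpha)$ over any nonempty open set have dense span.

Let $\mathcal L$ be the complex span of the $a_j$ and $a_j^\dagger$, with the commutator as symplectic form. The *nullifier space* of a nonzero vector is
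$$
L(\psi)=\{\ell\in\mathcal L:\ell\psi\in\mathbb C\psi\}.
$$
Its elements commute. Each nonzero one satisfies $[\ell,\ell^\dagger]>0$, because creation operators and combinations of commuting quadratures have no normalizable eigenvectors. Hence $\psi=G(\phi\otimes|0\rangle^{\otimes\dim L})$ for some $G,\phi$. Nullifier spaces add under tensor products, and a single-mode state has a nonzero nullifier exactly when it is Gaussian.

The equation $(\ell-c)\Psi(\alpha)=0$ is a linear system with entire coefficients. Thus $L(\Psi(\alpha))$ is a holomorphic vector bundle outside a proper analytic set. We call the points outside this set *regular*.

**A speed limit for nullifiers**

**Theorem 4.** *Let $|v|=1$, and let $\xi(t)\in\mathcal L\oplus\mathbb C$ be holomorphic near $t=0$. Suppose $\xi(t)\Psi(\alpha+tv)=0$ and $[\xi(0),\xi(0)^\dagger]=1$. Then*
$$
[\xi(0),\xi'(0)]=0,\qquad \big\|\xi'(0)^p\,V|\alpha\rangle\big\|\le1\quad\text{for all }p\ge0 .
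$$

The proof is in Supplemental Note I. Radial gates attain equality for every $p$: take the probes $(r,t)$ and $\xi(t)=a_2-ta_1/r$.

**Splitting into fixed blocks**

Call a unitary $V:\mathcal F_n\to\mathcal F_m$ with $m\ge2$ *ruled* if its regular outputs are non-Gaussian and
$$
F(z,\alpha)=e^{b(\alpha)\cdot z}f\big(\alpha,d(\alpha)\cdot z\big).\tag{5}
$$
Here $b,d:\mathbb C^n\to\mathbb C^m$ and $f$ are entire. The components of $d$ must be linearly independent, with common zero set of codimension at least two. The vector $d(\alpha)$ is the direction of the non-Gaussian mode.

**Proposition 5 (Splitting).** *Any unitary satisfying statement 1 of Theorem 2 has the form $G(\bigotimes_bW_b)U_O$, where each unitary $W_b:\mathcal F_{n_b}\to\mathcal F_{m_b}$ either has $m_b=1$ or is ruled.*

This needs no energy assumption. The proof, in Supplemental Note II, closes subbundles under differentiation, an idea from the theory of harmonic maps [10]. Its last step extends the Liouville argument for squeezing matrices in Ref. [1].

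**Rigidity of a moving block**

**Proposition 6 (Ruled unitaries are radial).** *If $V:\mathcal F_n\to\mathcal F_m$ is ruled and $n\ge m$, then $n=m$ and $V=D(\gamma')e^{i\theta(\hat N)}U_OD(\gamma)$.*

The proof is in Supplemental Note III. Supplemental Note IV derives the results of the main text.

## References

[1] X. Zhao and Q. Zhuang, *Efficient learning of bosonic unitaries beyond the Gaussian class*, arXiv:2607.27534.

[2] X. Zhao, P. Liao, F. A. Mele, U. Chabaud and Q. Zhuang, *Complexity of quantum tomography from genuine non-Gaussian entanglement* (2025).

[3] F. A. Mele et al., *Learning quantum states of continuous variable systems*, arXiv:2405.01431.

[4] F. A. Mele, S. F. E. Oliviero, V. Upreti and U. Chabaud, *The symplectic rank of non-Gaussian quantum states*, arXiv:2504.19319.

[5] L. Lachman, C. E. Lopetegui-González, M. Frigerio and M. Walschaers, *Certification of genuine non-Gaussian entanglement*, arXiv:2604.22295.

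[6] J. Guo, S. Liu, M. Fadel and Q. He, *Non-Gaussian entanglement hierarchy based on the Schmidt number*, arXiv:2605.18605.

[7] J. Sperling, A. Perez-Leija, K. Busch and C. Silberhorn, *Mode-independent quantum entanglement for light*, arXiv:1910.02731.

[8] Z. Jiang, M. D. Lang and C. M. Caves, *Mixing nonclassical pure states in a linear-optical network almost always generates modal entanglement*, arXiv:1308.6346.

[9] J.-L. Brylinski and R. Brylinski, *Universal quantum gates*, arXiv:quant-ph/0108062.

[10] J. Eells and J. C. Wood, *Harmonic maps from surfaces to complex projective spaces*, Adv. Math. **49**, 217 (1983).

[11] P. Lelong and L. Gruman, *Entire Functions of Several Complex Variables* (Springer, 1986).

[12] E. Vesentini, *On the subharmonicity of the spectral radius*, Boll. Un. Mat. Ital. (4) **1**, 427 (1968).

[13] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. **26**, 1510 (1997).

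[14] J. Chen and H. Rubin, *Bounds for the difference between median and mean of gamma and Poisson distributions*, Stat. Probab. Lett. **4**, 281 (1986).

# Supplemental information

## Supplemental Note I: Motion of nullifiers

*Proof of Theorem 4.* Up to a scalar, $\Psi(\alpha+tv)$ equals
$$
VD(\alpha)e^{tv\cdot a^\dagger}|0\rangle=\sum_pt^p\psi_p,\qquad \psi_0=V|\alpha\rangle,\quad\|\psi_p\|=1/\sqrt{p!}.
$$
Write $\xi=\sum t^j\xi_j$ and $c_j=[\xi_0,\xi_j]$. Comparing coefficients gives $\xi_0\psi_p=-\sum_{j\ge1}\xi_j\psi_{p-j}$, so
$$
\xi_0^{r+1}\psi_p=-\sum_{j\ge1}\big(\xi_j\xi_0^r+rc_j\xi_0^{r-1}\big)\psi_{p-j}.\tag{S1}
$$
Up to a Gaussian unitary, $\xi_0$ is the annihilation operator of a mode. Therefore
$$
\xi_0^{r+1}\psi=0\quad\Longrightarrow\quad\|\xi_0^r\psi\|\le\sqrt{r!}\,\|\psi\|.\tag{S2}
$$

Induction in (S1) gives
$$
\xi_0^{2p+1}\psi_p=0,\qquad \xi_0^{2p}\psi_p=(-c_1)^p(2p-1)!!\,\psi_0 .
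$$
By (S2), $|c_1|^{2p}(2p-1)!!\le2^p$ for all $p$, so $c_1=0$.

The same argument applies at every nearby $t$. Differentiating $[\xi,\xi']\equiv0$ gives $c_2=0$. With $c_1=c_2=0$, induction in (S1) now gives
$$
\xi_0^{p+1}\psi_p=0,\qquad \xi_0^p\psi_p=(-\xi_1)^p\psi_0 .
$$
Equation (S2) completes the proof. ∎

For a nonzero single-mode vector $\phi$ and $0\ne\ell=ua+va^\dagger$, we have
$$
(e^{s\ell}\phi)(z)=e^{svz+s^2uv/2}\phi(z+su).
$$
Call $\ell$ *slow* for $\phi$ if $\|g(s)e^{s\ell}\phi\|\le e^{C(1+|s|)}$ on $\mathbb C$ for some entire $g\not\equiv0$.

**Lemma S1.** *A slow form satisfies $[\ell,\ell^\dagger]\ge0$. Any two slow forms for $\phi$ are proportional. If a quadrature is slow, its distribution in $\phi$ has bounded support.*

*Proof.* Evaluating at $z=\overline{sv}-su$ gives
$$
\big|g(s)\,\overline{\phi(\overline{sv})}\,e^{s^2uv/2}\big|\le\exp\!\big(C(1+|s|)-\tfrac12(|v|^2-|u|^2)|s|^2\big).
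$$
If $|v|>|u|$, a nonzero entire function would tend to zero at infinity. This proves the first claim.

Two slow forms can thus be scaled to $a+va^\dagger$ and $a+v'a^\dagger$. For any $z_1,z_2$, the function
$$
e^{sv(z_1-z_2)}\phi(z_1+s)/\phi(z_2+s)
$$
is a quotient of entire functions of exponential type at most $C$, with $C$ independent of $z_1,z_2$. The same holds for $v'$. Hence the Nevanlinna characteristic of $e^{s(v-v')(z_1-z_2)}$ is at most $4Cr+O(1)$. It equals $|v-v'||z_1-z_2|r/\pi$, and $z_1-z_2$ is arbitrary, so $v=v'$.

Finally, suppose the distribution of a slow quadrature $x$ gives mass to both $(-\infty,x_1]$ and $[x_2,\infty)$, with $x_1<x_2$. Then
$$
\log\|e^{sx}\phi\|\ge\max(x_1\operatorname{Re}s,\,x_2\operatorname{Re}s)-O(1).
$$
Average over $|s|=r$. The averages of $\log|g|$ are bounded below for large $r$, so $x_2-x_1\le\pi C$. ∎

Below, $\partial$ and $\bar\partial$ denote Wirtinger derivatives in arbitrary constant directions. For a subbundle $Y$ of $\mathcal L$, $\partial Y$ is the span of the derivatives of its sections. It contains $Y$.

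**Corollary S2.** *Let $\alpha$ be regular, with $\Psi(\alpha)=G\bigotimes_j\phi_j$. Let $\mathcal L=\bigoplus_jX_j$ be the corresponding decomposition into mode planes. Then $[\partial L,L]=0$. For each non-Gaussian $\phi_j$, the projection $T_j$ of $\partial L$ to $X_j$ is zero or a line spanned by a slow form.*

*Proof.* For holomorphic nullifiers $\xi,\eta$, polarization in Theorem 4 gives $[\xi,\eta']+[\eta,\xi']=0$. Differentiating $[\xi,\eta]=0$ gives $[\xi',\eta]+[\xi,\eta']=0$. Adding these gives $[\xi,\eta']=0$.

Theorem 4 also gives $\|e^{s\xi'}V|\alpha\rangle\|\le e^{C|s|}$. In the frame $G$, this vector is a scalar exponential times $\bigotimes_ie^{s\ell_i}\phi_i$, where $\ell_i$ are the components of $\xi'$. Evaluate the factors $i\ne j$ at points where $\phi_i\ne0$. This supplies the function $g$, so $\ell_j$ is zero or slow. Lemma S1 finishes the proof. ∎

## Supplemental Note II: Splitting into fixed blocks

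### A. A fixed tensor product

**Lemma S3.** *If a unitary $V:\mathcal F_n\to\mathcal H_1\otimes\mathcal H_2$ maps a nonempty open set of coherent states to product vectors, then $V=(V_1\otimes V_2)U_O$ with unitaries $V_i:\mathcal F_{n_i}\to\mathcal H_i$ and $n_1+n_2=n$.*

*Proof.* Being a product means that all $2\times2$ minors vanish, so every $\Psi(\alpha)$ is a product. Write $\Psi(0)=\omega_1\otimes\omega_2$ with unit vectors. Obtain $\Psi_1(\alpha)$ by contracting $\Psi(\alpha)$ with $\omega_2$, and $\Psi_2(\alpha)$ by contracting with $\omega_1$. Since $\langle\Psi(0),\Psi(\alpha)\rangle=1$, we have $\Psi=\Psi_1\otimes\Psi_2$.

The kernels $k_i=\langle\Psi_i(\beta),\Psi_i(\alpha)\rangle$ are entire in $(\bar\beta,\alpha)$ and bounded by $e^{(|\alpha|^2+|\beta|^2)/2}$. They have no zeros, since $k_1k_2=e^{\bar\beta\cdot\alpha}$. Thus each is the exponential of a quadratic polynomial. Each equals $1$ when $\alpha=0$ or $\beta=0$, so $k_i=e^{\bar\beta\cdot A_i\alpha}$. Here $A_1+A_2=I$, and $A_i\ge0$ by Cauchy–Schwarz.

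Equality of Gram kernels gives isometries $V_i$ from the Fock space over $\operatorname{ran}A_i$ such that $\Psi_i(\alpha)=V_ie^{(A_i^{1/2}\alpha)\cdot a^\dagger}|0\rangle$. Then $V$ is $V_1\otimes V_2$ composed with the second quantization of the isometry $\alpha\mapsto(A_1^{1/2}\alpha,A_2^{1/2}\alpha)$. Since $V$ is onto, all three isometries are onto. ∎

### B. Proof of Proposition 5

*Step 1: a smooth disentangler.* Consider the pairs $(\alpha,U)$, with $U$ in the metaplectic group, for which $U^\dagger\Psi(\alpha)$ is a product. The values of its Bargmann function are real analytic in $(\alpha,U)$, since Gaussian vectors depend analytically on their parameters. These pairs therefore form the common zero set of a family of real-analytic minors.

Such a set is a countable union of submanifolds. Indeed, the zeros of a nonzero analytic function $h$ lie in the countably many hypersurfaces $\{D^Ih=0,\ \nabla D^Ih\ne0\}$, and one can induct on dimension.

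The projection to $\alpha$ has positive measure. By Sard's theorem, it is a submersion somewhere on one of these submanifolds. We obtain a smooth disentangler $U(\alpha)$ on a connected open set $\Omega$ of regular points. We shrink $\Omega$ freely, in particular to keep ranks constant.

Let $X_j(\alpha)$ be the mode planes. The dimensions of $L\cap X_j$ are upper semicontinuous and have constant sum, so they are constant. Label the non-Gaussian modes $1,\dots,k$. Then
$$
\mathcal L=X_1\oplus\dots\oplus X_k\oplus L\oplus L^\dagger .
$$

*Step 2: non-Gaussian modes do not rotate into each other.* Write $\Phi=U^\dagger\Psi=\prod_j\phi_j(z_j,\alpha)$, with locally smooth factors. Since $\Psi$ is holomorphic, $\bar\partial\Phi=H\Phi$, where $H=(\bar\partial U^\dagger)U$ is a quadratic polynomial in $a,a^\dagger$.

Fix distinct $i,j\le k$. In the algebraic tensor product of the spaces of entire functions, take the quotient by $\mathbb C\phi_i$ in factor $i$ and by $\mathbb C\phi_j$ in factor $j$. This kills $\bar\partial\Phi$. It also kills every term of $H\Phi$ except those coupling $i$ to $j$.

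For non-Gaussian $\phi$, the functions $\phi,a\phi,a^\dagger\phi$ are linearly independent. Hence $H$ has no term coupling $i$ to $j$. Since $\bar\partial(UxU^\dagger)=U[x,H]U^\dagger$ for constant $x$, we obtain $[\bar\partial X_j,X_i]=0$.

Also $\bar\partial L\subset L$, so differentiating $[X_j,L]=0$ gives $[\bar\partial X_j,L]=0$. With conjugation and Corollary S2, this yields
$$
\bar\partial X_j\subset X_j\oplus L,\qquad \partial X_j\subset X_j\oplus L^\dagger,\qquad \partial L\subset L\oplus\bigoplus_jT_j.\tag{S3}
$$
Differentiating $[x,L]=0$ now shows that, for a section $x$ of $X_j$,
$$
[x,T_j]=0\quad\Longrightarrow\quad\partial x\in X_j.\tag{S4}
$$
If $T_j=0$, then $X_j$ is stable under $\partial$ and, by conjugation, under $\bar\partial$. It is therefore constant.

*Step 3: moving modes.* Suppose $T_j\ne0$. Take the derivative of a holomorphic section of $L$ with nonzero $X_j$-component $\ell_j$. Applying $\bar\partial$ to its decomposition and using (S3) and (S4), we get
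$$
\bar\partial\ell_j\in L,\qquad\partial\ell_j\in X_j.\tag{S5}
$$

Suppose $[\ell_j,\ell_j^\dagger]=0$ on an open set. Then $\ell_j^\dagger\in T_j$, so $\partial\ell_j^\dagger\in X_j\cap L^\dagger=0$ by (S4) and (S5). The line $T_j$ has both a holomorphic and an antiholomorphic generator. It is thus constant and spanned by a quadrature.

By Lemma S1, each output has bounded support in this quadrature. By Baire's theorem, one bound works on a smaller open set. This contradicts the dense span of the outputs. We may therefore assume $[\ell_j,\ell_j^\dagger]>0$, so that $\ell_j,\ell_j^\dagger$ span $X_j$.

*Step 4: constant blocks.* Let $L_j\subset L$ be spanned by all $\bar\partial^I\ell_j$ with $|I|\ge1$. Put $L_j=0$ if $T_j=0$, and define
$$
Y_j=X_j\oplus L_j\oplus L_j^\dagger .
$$
By (S5), $X_j\oplus L_j$ is stable under $\bar\partial$. Consequently
$$
\partial\bar\partial^I\ell_j=\bar\partial^I\partial\ell_j\in X_j\oplus L_j .
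$$
With the conjugate statements, this shows that $Y_j$ is stable under all derivatives. It is constant, and it is spanned by sections of $X_j$ and their derivatives. It is symplectic because $L_j$ is positive.

For $i\ne j$, the constant space $Y_j$ commutes with every $X_i(\alpha)$, and hence with $Y_i$. Let $Y_0$ be the symplectic complement of $\bigoplus_{j\geq1}Y_j$. Then $Y_0=L_0\oplus L_0^\dagger$, where $L_0=L\cap Y_0$. By (S3), $L_0$ is constant, so $Y_0$ splits into fixed single modes.

The Gaussian factor of $\Psi(\alpha)$ is a joint eigenvector of $L=\bigoplus_{j\ge0}L_j$. Thus $\Psi(\alpha)$ is a product across $Y_1,\dots,Y_k$ and the modes of $Y_0$. A fixed Gaussian unitary and Lemma S3 give $W=G(\bigotimes_bW_b)U_O$.

*Step 5: multimode blocks are ruled.* Consider a block $Y_j$ with at least two modes, and now let $\Psi,F,L,m$ refer to that block. At regular points, $\dim L=m-1$. On an open set, $\partial L=L_j\oplus T_j$ is a strictly positive Lagrangian subspace.

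By Corollary S2 and Lemma S1, $\partial L$ is a nonnegative Lagrangian at all regular points outside a further proper analytic subset. It is then a graph
$$
\{u\cdot a+(Z(\alpha)u)\cdot a^\dagger:u\in\mathbb C^m\},\qquad\|Z(\alpha)\|\le1,
$$
with $Z$ holomorphic. Riemann's extension theorem and Liouville's theorem make $Z$ constant, and strict positivity gives $\|Z\|<1$. After a fixed Gaussian unitary, $\partial L=\operatorname{span}(a_1,\dots,a_m)$.

Each regular output now has the form $e^{b\cdot z}f(d\cdot z)$, with $L=\{e\cdot a:e\cdot d=0\}$. It remains to choose $d,b,f$ entire.

For suitable $z^{(1)},z^{(2)}$, the entire vector
$$
F(z^{(1)},\alpha)\nabla_zF(z^{(2)},\alpha)-F(z^{(2)},\alpha)\nabla_zF(z^{(1)},\alpha)
$$
is parallel to $d$ and not identically zero. Divide it by the greatest common divisor of its components to define $d(\alpha)$. If $e\cdot d\equiv0$, then $e\cdot a$ commutes with every $X_j(\alpha)$, hence with $Y_j$. So $e=0$.

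At a generic point $\alpha_*$, Theorem 4 gives $a_i\Psi(\alpha_*)\in\mathcal F_m$ for all $i$. We may therefore define entire functions
$$
b_i(\alpha)=e^{-\bar\alpha_*\cdot\alpha}\langle a_i^\dagger\Psi(\alpha_*),\Psi(\alpha)\rangle .
$$
The eigenvalue of any nullifier $e\cdot a$ is $e\cdot b(\alpha)$. Hence (5) holds, with $f$ holomorphic wherever $d\ne0$. Finally, $f$ extends across the remaining set, which has codimension at least two. ∎

## Supplemental Note III: Rigidity of ruled unitaries

Input and output displacements preserve the ruled form. We may multiply $d$ by a zero-free entire function. We may also replace $b$ by any entire map that differs from it by a vector parallel to $d$, since the proportionality factor extends across $\{d=0\}$.

### A. The direction is affine

The next lemma is a classical type of statement about exceptional values; compare Ref. [11].

**Lemma S4.** *Let $g(x,t)$ be holomorphic on $\mathcal D\times\mathbb C$, with $\mathcal D$ a domain and $g(x,0)\ne0$. The set of $x$ for which $g(x,\cdot)$ has at most one zero, counted with multiplicity, is all of $\mathcal D$ or is pluripolar.*

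*Proof.* Let $r_1\le r_2\le\infty$ be the two smallest moduli of zeros. By Hurwitz's theorem, $u=-\log(r_1r_2)$ is continuous with values in $[-\infty,\infty)$.

Near a point where $u$ is finite, Weierstrass preparation represents the reciprocals of the zeros in a large disc as the eigenvalues of a holomorphic matrix $J(x)$. Then $u$ is the logarithm of the spectral radius of $\wedge^2J(x)$. This logarithm is plurisubharmonic for every holomorphic matrix function [12]. Thus $u$ is plurisubharmonic or identically $-\infty$, and the set in question is $\{u=-\infty\}$. ∎

**Lemma S5.** *If $V$ is ruled and $n\ge m$, then $d$ can be chosen affine.*

*Proof.* Suppose some $t\mapsto e_0\cdot d(\alpha_0+tv_0)$ has at least two zeros, counted with multiplicity, and is not identically zero. We derive a contradiction in Steps 1–3. By perturbing $\alpha_0$, we may assume that it is regular, that $e_0\cdot d(\alpha_0)\ne0$, and that $F(0,\alpha_0)\ne0$.

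*Step 1: two zeros force slow growth.* For $(e,\alpha,v)$ near $(e_0,\alpha_0,v_0)$, choose two zeros $t_1,t_2$ of $e\cdot d(\alpha+tv)$ in a fixed annulus. Put $w(t)=(t-t_1)(t-t_2)$. Let $\lambda(t)$ be the affine remainder of $e\cdot b(\alpha+tv)$ modulo $w$. Its coefficients are uniformly bounded.

By (5), the function
$$
t\mapsto e^{-s\lambda(t)/w(t)}F\big(se/w(t),\,\alpha+tv\big)
$$
is entire. On a large circle $|t|=r$, Eq. (4) bounds the logarithm of its modulus by
$$
C\big(|s|^2/r^4+r^2+|s|/r\big).
$$
Choose $r$ of order $1+|s|^{1/3}$, apply the maximum principle, and rescale $s$. For small $t$ we obtain
$$
\log\big|e^{-s\lambda(t)}F(se,\alpha+tv)\big|\le C(1+|s|^{2/3}).\tag{S6}
$$

For $\alpha$ near $\alpha_0$, there is thus a unique $\mu(\alpha)$ such that $e^{-\mu s}f(\alpha,s)$ has order less than one. Put $\tilde b=b+\mu d$. Uniqueness gives $e\cdot\tilde b(\alpha+tv)=\lambda(t)$.

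So $\tilde b$ is locally affine along every direction near $v_0$. Using a basis of such directions shows that it is a polynomial. Its Hessian vanishes on an open set of directions, so it is affine.

Replace $b$ by this affine map, and apply displacements to make $\alpha_0=0$ and $b(0)=0$. Then
$$
F(z,\alpha)=e^{z\cdot K\alpha}P(z,\alpha),\qquad P(z,\alpha)=f(\alpha,d(\alpha)\cdot z),
$$
for a matrix $K$. By (S6), $\log|P|\le C(1+|z|^{2/3})$ for $|\alpha|\le\varepsilon$, with some $\varepsilon<1$. By (4), $\log|P|\le C(|z|^2+|\alpha|^2)$ everywhere.

Apply the maximum principle to $P(z/t^2,t\alpha)$ on the annulus $\varepsilon/r\le|t|\le(\rho/r)^{1/3}$. This gives
$$
\log|P(z,\alpha)|\le C(\rho r^2)^{2/3}\qquad(|z|\le\rho,\ |\alpha|\le r,\ 1\le r\le\rho).\tag{S7}
$$

*Step 2: $K$ is not a non-isometric contraction.* Suppose $B=I-K^\dagger K$ is nonnegative and nonzero. We show that $V$ would compress phase-space volume.

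Put $h^2=|z|^2+|\alpha|^2$ and take $\kappa$ large. On $|t|=e^{-\kappa}$, Eq. (S7) gives
$$
\log|F(z/t,t\alpha)|-\tfrac12h^2\le-\tfrac12\langle\alpha,B\alpha\rangle+\eta h^2+C_\kappa,\qquad\eta=Ce^{-2\kappa/3}.
$$
On $|t|=e^\sigma$, with $\sigma=\eta/(2\kappa)$, Eq. (4) bounds the same quantity by $\sigma(|\alpha|^2-|z|^2)+2\sigma^2h^2$. The three-circles theorem at $t=1$ yields
$$
Q(z,\alpha):=|F(z,\alpha)|^2e^{-h^2}\le C_\kappa\,e^{c(\langle\alpha,A\alpha\rangle-|z|^2)},\qquad A=\frac{(\kappa+2\eta)I-B/2}{\kappa-2\eta},
$$
with $c>0$. For large $\kappa$ we have $A>0$ and $\operatorname{Tr}A<n$, so $\det A<1$.

Completeness of coherent states gives $\int Q\,d^{2m}z/\pi^m=\int Q\,d^{2n}\alpha/\pi^n=1$. Integrate $Q$ over all $z$ and over $\langle\alpha,A\alpha\rangle\le R^2$. The contribution of $|z|>R+1$ tends to zero as $R\to\infty$. Hence
$$
\frac{R^{2n}}{n!\det A}\le\frac{(R+1)^{2m}}{m!}+o(1).
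$$
This is impossible for $n\ge m$.

*Step 3: the remaining cases.* Since $n\ge m$, either $K$ is unitary or $\|K\|>1$. We have $|P|\le e^q$, where
$$
q(z,\alpha)=\tfrac12|z|^2+\tfrac12|\alpha|^2-\operatorname{Re}(z\cdot K\alpha).
$$
If $K$ is unitary, then $q=\frac12|z-\overline{K\alpha}|^2$. Let $\mathcal R=\{q=0\}$, a maximal totally real subspace. If $\|K\|>1$, let $\mathcal R=\{q<0\}$, a nonempty open set. In both cases, no nonempty relatively open subset of $\mathcal R$ is pluripolar.

Apply Lemma S4 on the domain $\{(e,v):e\cdot d(0)\ne0\}$. It gives $(e,v)\in\mathcal R$ such that $e\cdot d(tv)$ is divisible by a monic quadratic $w(t)$ with $w(0)\ne0$.

For large $r$ and $|s|\le r^2$, consider the entire function
$$
t\mapsto P\Big(\frac{r^2t+s}{w(t)}\,e,\ tv\Big).
$$
On $|t|=r$, its first argument is $\bar te+O(1)$, uniformly in $r$ and $s$. By the choice of $\mathcal R$, $q$ is uniformly bounded above there. Evaluating at $t=0$ shows that $P(se/w(0),0)$ is bounded on $\mathbb C$, hence constant.

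Since $e\cdot d(0)\ne0$, the function $f(0,\cdot)$ is constant. Thus the regular output $\Psi(0)$ is Gaussian, a contradiction.

*Step 4: conclusion.* On each complex line, each $e\cdot d$ vanishes identically or has at most one zero. The zero set of a component $d_i$ therefore contains the line through any two of its points. It is empty or a hyperplane of multiplicity one. So $d_i=u_il_i$, with $l_i$ affine and $u_i$ zero-free.

On a generic line, $d_i/d_1$ takes each finite value at most once for $i\neq1$, so it is rational. Then $u_i/u_1$ is rational, entire and zero-free on that line, hence constant. Thus $d/u_1$ is affine. ∎

### B. Proof of Proposition 6

By Lemma S5, write $d(\alpha)=M\alpha+d(0)$. For $M^{\mathsf T}e\ne0$, let $\Sigma_e$ be the hyperplane $\{\beta:e\cdot d(\beta)=0\}$.

*Step 1: $e\cdot b$ is constant on $\Sigma_e$.* For $\beta\in\Sigma_e$, the output mode $e\cdot a/|e|$ is coherent with amplitude $e\cdot b(\beta)/|e|$. Comparing overlaps with (4) gives
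$$
|e\cdot b(\beta)-e\cdot b(\beta')|\le|e|\,|\beta-\beta'|\qquad(\beta,\beta'\in\Sigma_e).
$$
By Liouville's theorem, $e\cdot b$ is affine on $\Sigma_e$.

Now take $e=\overline{d(\alpha)}$ with $\alpha$ regular. A zero-free Bargmann function is Gaussian, so $f(\alpha,\cdot)$ has a zero $\zeta$. Then $\Psi(\alpha)$ is orthogonal to the eigenspace $\ker(e\cdot a-\bar\zeta)$. No two outputs are orthogonal, so $e\cdot b$ omits $\bar\zeta$ on $\Sigma_e$. An affine function that omits a value is constant.

The components of $d$ are independent affine functions, so scalar multiples of these vectors $e$ are dense in $\mathbb C^m$. Continuity proves the claim for every $e$.

*Step 2: $M$ is injective.* Suppose $Mv=0$ with $v\ne0$. Choose $\beta,u$ such that $d(\beta)$ and $Mu$ are linearly independent. For any holomorphic $e(s)\neq0$ with $e(s)\cdot d(\beta+su)=0$, Step 1 shows that
$$
\xi(s)=e(s)\cdot\big(a-b(\beta+su)\big)
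$$
annihilates $\Psi(\beta+tv+su)$ for every $t$. Theorem 4 bounds $\|\xi'(0)V|\beta+tv\rangle\|$ uniformly in $t$.

Since $e'(0)\cdot d(\beta)=-e(0)\cdot Mu$, the linear parts of the possible $\xi(0)$ and $\xi'(0)$ span all annihilation operators. The unit vectors $V|\beta+tv\rangle$ therefore have bounded mean photon number, and lie in a compact set. But they tend weakly to zero as $t\to\infty$, a contradiction.

*Step 3: the radial form.* Since $n\ge m$, we conclude that $n=m$ and that $M$ is invertible. Apply displacements to make $d(0)=b(0)=0$. Every $\Sigma_e$ now contains $0$, so Step 1 shows that $b$ is parallel to $d$. We may take $b=0$, which gives
$$
F(z,\alpha)=\sum_{p\ge0}f_p(\alpha)\frac{(M\alpha\cdot z)^p}{p!}
$$
with entire $f_p$.

Thus $V$ maps the space of at most $q$ photons into itself, for every $q$. These spaces are finite-dimensional and $V$ is unitary, so $V$ conserves photon number. Each $f_p$ is therefore constant.

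The one-photon sector shows that $f_1M$ is unitary. Rescale $M$ to be unitary. Then $|f_p|=1$ for all $p$, and $F$ is the kernel of $e^{i\theta(\hat N)}U_O$. ∎

## Supplemental Note IV: Proofs of the main results

*Proof of Proposition 1.* Let $R=e^{i\theta(\hat N)}$. A factorization would give nonzero quadratures $x=u\cdot a+\mathrm{h.c.}$ and $y=u'\cdot a+\mathrm{h.c.}$ such that $RxR^\dagger$ commutes with $y$. Both operators preserve the space of finite-photon vectors.

On that space, $R(u\cdot a)R^\dagger=\omega(\hat N)\,u\cdot a$, where $\omega(p)=e^{i\theta(p)-i\theta(p+1)}$. The part of the commutator that removes two photons is
$$
\big(\omega(\hat N)-\omega(\hat N+1)\big)(u\cdot a)(u'\cdot a).
$$
The product $(u\cdot a)(u'\cdot a)$ is nonzero on every sector with at least two photons. Hence $\omega$ is constant, and $\theta$ is affine modulo $2\pi$. ∎

*Proof of Theorem 2.* Statement 3 implies statement 2 by Eq. (1), and 2 implies 1. Assume statement 1 and apply Proposition 5. Then $\sum_bn_b=\sum_bm_b=m$ and every $n_b\ge1$.

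We first show that $m_b=1$ implies $n_b=1$. For $m\le2$, this follows from the two sums. Otherwise, use (2) and $G\hat NG^\dagger\le C(\hat N+1)$. For $R\le|\alpha|\le2R$, the state $W_b|\alpha\rangle$ has mean photon number $o(R^4)$, uniformly.

By Markov's inequality, each such state has weight at least $1/2$ on one common Fock projector $\Pi$ of rank $o(R^4)$. Integration over this shell gives, for some $c>0$,
$$
cR^{2n_b}\le\int\langle\alpha|W_b^\dagger\Pi W_b|\alpha\rangle\,\frac{d^{2n_b}\alpha}{\pi^{n_b}}=\operatorname{Tr}\Pi=o(R^4).
$$
So $n_b=1$.

For ruled blocks, Proposition 6 excludes $n_b>m_b$. Thus $n_b\le m_b$ for all blocks, and equality of the sums forces $n_b=m_b$. Proposition 6 now makes every ruled block radial, up to passive unitaries and displacements. Collecting these factors gives (3). ∎

*Proof of Theorem 3.* We use the hybrid argument of Ref. [13]. Since $R_\gamma^\dagger=R_\gamma$, inverse queries give no extra power.

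If $|\gamma|^2\le m\bar n$, choose $\beta$ with $|\beta-\gamma|^2=\log2$ and $|\beta|^2\le\max(|\gamma|^2,\log2)\le m\bar n$. Then $\langle\beta|R_\gamma|\beta\rangle=0$. The channels of $R_\gamma$ and $I$ are therefore at constrained diamond distance $2$.

A successful learner distinguishes them with a probability gap of at least $1/3$. Purify the protocol. Its final vectors for the two oracles then differ in norm by some $\Delta_\gamma\ge1/3$.

Let $\psi_1,\dots,\psi_T$ be the states before the $T$ queries when the oracle is $I$. Replacing the queries one at a time gives, for every $\gamma$,
$$
\Delta_\gamma\le2\sum_{i=1}^T\big\|(|\gamma\rangle\langle\gamma|\otimes I)\psi_i\big\|.
$$
Draw $\gamma$ from the centered complex Gaussian distribution with variance $\bar n$ per mode. Then $\mathbb E|\gamma\rangle\langle\gamma|$ is thermal, with operator norm $(1+\bar n)^{-m}$. Also $\Pr(|\gamma|^2\le m\bar n)\ge1/2$, because the median of a gamma distribution is below its mean [14]. By Cauchy–Schwarz,
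$$
\tfrac16\le\mathbb E\,\Delta_\gamma\le2T(1+\bar n)^{-m/2},
$$
which is the stated bound. ∎
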